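\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Bin}{\operatorname{Binomial}}
\newcommand{\KL}{\operatorname{KL}}

\title{Persistent Corruption in Aggregate Disambiguation Systems:\\
History, Computation, and Panel Reliability}
\author{Claude}
\date{Autonomous unpublished manuscript}

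\begin{document}
\maketitle

\begin{abstract}
An aggregate disambiguation system decides each task with a random panel of $K$ out of $M$ evaluators. A corrupt share $\alpha$ defeats majority rule on large panels whenever the clarity $\gamma$, the distance of the honest acceptance probability from one half, is below $\alpha/(2(1-\alpha))$. We ask how much reliability can be recovered from the voting record when identities persist, decisions are final, and correct decisions are never revealed. Honest evaluators are assumed to share an acceptance probability on each task and to vote independently or in small independent groups. For $\alpha<1/2$ and integers $1\leq m\leq\ell\leq M/(2K)$, we give a rule that uses time $M^{O(\ell)}$ per task and makes at most
\[
\left(\frac{Cm}{(1-2\alpha)^2K\gamma^2}\right)^{m}\bigl\{T+\ell(M/\ell)^m\log M\bigr\}
\]
expected errors on $T$ tasks of clarity at least $\gamma$. The adversary may corrupt adaptively and see the honest votes before casting its own. Conversely, for large $K$ and $K^{-1/2}\leq\gamma\leq\alpha/8$, an adversary that sees the honest votes can force mean squared error $\Omega_{m,\alpha}((K\gamma^2)^{-m})$ on every score of degree $\ell$ in the record, as long as $T\leq\ell(M/(100K^2\ell))^{m+1}$. Thus, for large fixed $K$ and $T=M^\tau$ with non-integer $\tau>1$, polynomial time attains an error rate of order $(K\gamma^2)^{-\lfloor\tau\rfloor}$ and low-degree scores do no better. Unrestricted computation attains a rate exponentially small in $K\gamma^2$ from the same record. For general polynomial-time rules, our lower bound is conditional on the hardness of a planted constraint-satisfaction problem.
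\end{abstract}

\section{Introduction}\label{sec:introduction}

A network that settles natural-language questions by vote calls on the same evaluators many times. Each decision rests on a small random panel, but every vote enters a ledger under the voter's name. A coalition that manipulates decisions therefore leaves a record. It is not evident that this record can be used. Honest evaluators also disagree, nobody announces the correct answers, and the coalition can choose its votes so as to cast suspicion on others.

Lago, Castellana, and Nem\v{s}e~\cite{ads} call such a mechanism an \emph{aggregate disambiguation system} (ADS). They measure it by how often a panel reproduces the decision of a declared evaluator population. In their fixed-share model, a seat is corrupt with probability $\alpha$, and an honest seat supports the population decision with probability $1/2+\gamma$. Majority rule then has the frontier
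\begin{equation}\label{eq:frontier}
\gamma=\frac{\alpha}{2(1-\alpha)}.
\end{equation}
Above the frontier, the error decays exponentially in the panel size $K$. Below it, larger panels only make the attack more reliable. Their analysis treats tasks one at a time and leaves out evaluator reuse and adaptive corruption.

This paper studies the region below~\eqref{eq:frontier} with both features present. The frontier disappears for every $\alpha<1/2$, and a trade-off between history and computation takes its place. In a network of $M$ evaluators, each additional factor of $M$ in the length of the ledger lets a polynomial-time rule divide its error rate by a factor of order $K\gamma^2$. We construct an attack under which low-degree methods gain no more than this, although a ledger of nearly linear length already contains enough information for exponential reliability.

\subsection{Relation to prior work}

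\paragraph{Persistent faults in distributed inference.}
Kosut and Tong study error exponents for estimating a source when a fixed set of agents is Byzantine~\cite{kosut}. Anilkumar et al.\ characterize the functions of correlated sources that can be recovered robustly~\cite{anilkumar}. Both assume a known source law and decode a complete block by typicality tests. We borrow from this literature the comparison of two candidate honest sets on their intersection. Huang, Pettie, and Zhu use correlations between players to detect coalitions that repeatedly bias a shared coin~\cite{huang}.

\paragraph{Crowdsourcing and robust estimation.}
Spectral and convex methods can identify reliable raters from a rating matrix~\cite{ghosh,steinhardt}. The closest causal result is the online robust mean estimator of Kane et al.~\cite{kane}. For a small corrupt fraction, it comes within a factor $\log T$ of the offline Euclidean error in polynomial time. Control of squared error corresponds to the case $m=1$ below. It can bound the rate of wrong decisions by order $1/(K\gamma^2)$, but not by a higher power. Our use of sum-of-squares bounds on higher moments follows offline work on mixtures and robust estimation~\cite{hopkinsli,kss}. The idea of hiding a rare, distant component by matching moments is taken from Diakonikolas, Kane, and Stewart~\cite{dks}. Here the moments must be matched exactly without altering any honest vote.

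\paragraph{Planted constraint satisfaction.}
The scale $\ell(M/\ell)^{m}$ is familiar from random constraint satisfaction, where it governs both algorithms and lower bounds in restricted models~\cite{fpv,rrs,kmow,gkm}. Our tensor-power lift is modeled on the Kikuchi and bosonic spectral methods~\cite{wein,hastings}. The step from expansion to local independence is also standard~\cite{benabbas,applebaum}. We measure low-degree hardness by mean squared error, as Schramm and Wein do~\cite{schrammwein}.

\paragraph{Online learning.}
The rule uses matrix entropy regularization~\cite{tsuda} and self-play in a zero-sum game~\cite{freund}. Semidefinite relaxations have been used for online learning with observed pairwise losses~\cite{hazan,christiano}. In an ADS the loss is never observed, so it has to be replaced by quantities computed from the votes.

\subsection{Contributions and organization}

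We prove three results.
\begin{enumerate}[leftmargin=*,itemsep=2pt,topsep=3pt]
\item A deterministic causal rule attains each error order $(K\gamma^2)^{-m}$ against any adaptively corrupted minority, with an explicit trade-off between running time and history.
\item There is an attack that changes a fraction of order $(K\gamma^2)^{-m}$ of the decisions, while a panel's votes remain exactly independent of the corruption status of any $2m+1$ seats.
\item This attack gives a low-degree lower bound with the same exponent $m$, in both the polynomial and the subexponential range. It also gives a reduction from planted recovery to reliable voting.
\end{enumerate}

Section~\ref{sec:methodology} gives the model and the theorems. Section~\ref{sec:results} derives the resulting regimes, and Section~\ref{sec:discussion} discusses their scope. The appendices contain the constructions and the proofs of the theorems.

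\section{Methodology}\label{sec:methodology}

\subsection{System and estimand}

The census is $[M]=\{1,\ldots,M\}$. A vote is $+1$ for acceptance and $-1$ for rejection. Task $t=1,\ldots,T$ proceeds in four steps.
\begin{enumerate}[leftmargin=*,itemsep=2pt,topsep=3pt]
\item Knowing the entire past, the adversary selects a task. The task determines an acceptance probability $\mu_t$ and a law for the latent honest votes $Y_t\in\{\pm1\}^M$, with $\Prob(Y_{ti}=1)=\mu_t$ for every $i$. Under this law the census splits into mutually independent groups $G$ such that
\begin{equation}\label{eq:groups}
\sum_G|G|^2\leq M^2/K.
\end{equation}
\item A uniform panel $P_t$ of $K$ distinct evaluators is drawn, independently of the past, the task, and $Y_t$.
\item The adversary sees $P_t$ and $Y_t$ and may corrupt further evaluators, up to $\alpha M$ over the whole run. Honest panel members report $x_{ti}=Y_{ti}$, and corrupt members report arbitrary signs. We set $x_{ti}=0$ for $i\notin P_t$.
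\item The rule announces $\widehat D_t\in\{\pm1\}$ as a function of $x_1,\ldots,x_t$.
\end{enumerate}
Independent votes satisfy~\eqref{eq:groups} and give the honest law of the fixed-share model. The condition also permits arbitrary dependence inside groups of size at most $M/K$. The rule need not know the groups.

The population decision is $D_t=1$ if $\mu_t\geq1/2$ and $D_t=-1$ otherwise. The clarity is $\gamma_t=|\mu_t-1/2|$. An error means $\widehat D_t\neq D_t$. As in~\cite{ads}, this measures reproducibility and makes no claim about semantic truth.

\subsection{A causal rule of every order}

The rule has two integer parameters. The order $m$ sets its reliability, and the level $\ell$ sets its computational cost. Running times refer to convex optimization in real arithmetic and omit factors polylogarithmic in $T$.

\begin{theorem}[Reliability from history]\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $0\leq\alpha<1/2$ and $1\leq m\leq\ell\leq M/(2K)$. A deterministic rule depending only on $(M,K,\alpha,m,\ell)$ uses time $M^{O(\ell)}$ per task and satisfies, for every $T$ and every adversary in the model above,
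\[
\E\sum_{t=1}^T\gamma_t^{2m}\,\ind[\widehat D_t\neq D_t]
\leq
\left(\frac{Cm}{(1-2\alpha)^2K}\right)^{m}
\left\{T+\ell\left(\frac M\ell\right)^{m}\log M\right\}.
\]
\end{theorem}

Dividing by $\gamma^{2m}$ bounds the expected number of errors among tasks of clarity at least $\gamma$. The same rule serves every $\gamma$.

The proof lets candidate honest sets test one another. A set passes a test when its average vote is close to the average on its intersection with the tester. A truly honest set is likely to pass any test chosen before the panel is drawn. Two sets that pass each other's tests have nearly the same tally, because both cover more than half of the census. The rule maintains a semidefinite relaxation of a distribution over sets. It favors sets that expose the current distribution and penalizes sets that this distribution exposes. Symmetry between the two roles keeps an entropy potential from increasing, so no feedback is needed. Appendix~\ref{app:upper} gives the details.

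\subsection{Blind attacks and the low-degree bound}

\begin{definition}[Degree of a score]\label{def:degree}
A real-valued score $f$ for task $t$ has degree at most $\ell$ if $f=\sum_Jf_J$, where $J$ ranges over sets of at most $\ell$ other tasks. Each $f_J$ may be any function of the membership lists of all $T$ panels and of the votes on the tasks in $J\cup\{t\}$.
\end{definition}

This class contains every polynomial of degree $\ell$ in the votes, with coefficients depending arbitrarily on the schedule of panels. It also contains every rule that adaptively inspects the votes of $\ell$ other tasks. Dependence on the current votes is unrestricted, and future tasks may be used.

For the lower bound, each evaluator is corrupt independently with probability $\alpha$, as in the fixed-share model, and keeps that status throughout. Honest votes are independent given the task. The workload is i.i.d., with
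\begin{equation}\label{eq:workload}
\mu_t\ \text{uniform on}\ \{1/2-3\gamma,\ 1/2-\gamma,\ 1/2+\gamma\}.
\end{equation}

\begin{theorem}[Low-degree limit]\label{thm:lower}
Fix $\alpha\in(0,1/2)$ and an integer $m\geq0$. There are $c>0$ and $K_0$, depending only on $(m,\alpha)$, such that the following holds for $K\geq K_0$ and $K^{-1/2}\leq\gamma\leq\alpha/8$. There is an attack, using only the current task and the current panel's statuses and honest votes, for which
\[
T\leq\ell\left(\frac{M}{100K^2\ell}\right)^{m+1}
\quad\Longrightarrow\quad
\E(f-D_t)^2\geq4c\,(K\gamma^2)^{-m}
\]
for every $\ell\geq1$, every $t\leq T$, and every score $f$ for task $t$ of degree at most $\ell$. In particular, a randomized decision whose conditional mean given the ledger is such a score errs with probability at least $c\,(K\gamma^2)^{-m}$.
\end{theorem}

The attack occasionally disguises an accepting task as a rejecting one. On its own, this would create correlations that identify the coalition. The coalition cancels them by adjusting its votes on other tasks. The result is \emph{$(2m+1)$-blind}: a panel's entire vote vector is independent of the statuses of any $2m+1$ seats. For example, a corrupt seat agrees with the panel majority exactly as often as an honest seat. Appendix~\ref{app:attack} constructs the attack, and Appendix~\ref{app:lower} proves the theorem and the following statement about arbitrary rules.

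\begin{proposition}[Reliable decisions reveal the coalition]\label{prop:reduction}
Fix the parameters $(m,\alpha,K,\gamma)$ and the attack of Theorem~\ref{thm:lower}. Let $M\to\infty$ and $T/M\to\infty$. From the ledger and the decisions of any rule with expected error fraction $\varepsilon$, one can compute in linear time a labeling of the evaluators as honest or corrupt whose expected error fraction is at most
\[
\frac{\varepsilon\,(K\gamma^2)^m}{c\,\gamma}+o(1).
\]
\end{proposition}

Under this attack the ledger is a noisy planted constraint-satisfaction instance. Its hidden assignment is the vector of statuses, and its distribution complexity, in the terminology of~\cite{fpv}, is at least $2m+2$. Problems of this kind are believed to need about $M^{m+1}$ constraints for efficient recovery. Suppose that, for this instance and $T=M^\tau$ with $1<\tau<m+1$, no polynomial-time algorithm improves by a constant on the trivial labeling error $\alpha$. Then every polynomial-time rule has error fraction at least $c\alpha\gamma(K\gamma^2)^{-m}-o(1)$. We do not prove this hardness hypothesis, and no other result depends on it.

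\section{Panel Size, History, and Computation}\label{sec:results}

The two theorems give the same exponent away from the transition points.

\begin{corollary}[Reliability exponent]\label{cor:exponent}
Fix $\alpha\in(0,1/2)$, $\lambda\in[0,1)$, and $\tau>1$ such that $(\tau-\lambda)/(1-\lambda)$ is not an integer, and put
\[
m=\left\lfloor\frac{\tau-\lambda}{1-\lambda}\right\rfloor.
\]
Let $T=\lceil M^\tau\rceil$, $K_0\leq K=M^{o(1)}$, and $K^{-1/2}\leq\gamma\leq\alpha/8$. Suppose that evaluators are corrupt independently with probability $\alpha$ and that all tasks have clarity at least $\gamma$. There are $C',c',\epsilon>0$, depending only on $(\alpha,\lambda,\tau)$, such that for large $M$:
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=2pt]
\item a causal rule using time $M^{O(M^\lambda)}$ per task has expected error fraction at most $C'(K\gamma^2)^{-m}$ against every attack;
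\item under one workload and attack, every score of degree at most $M^{\lambda+\epsilon}$ has mean squared error at least $c'(K\gamma^2)^{-m}$ on every task.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\lambda+m(1-\lambda)<\tau<\lambda+(m+1)(1-\lambda)$. For (i), apply Theorem~\ref{thm:upper} with $\ell=m\lceil M^\lambda\rceil$ and corruption budget $(\alpha+1/2)/2$. The first inequality gives $\ell(M/\ell)^m\log M=o(T)$. The budget is exceeded with probability $e^{-\Omega(M)}$, which is negligible. For (ii), the second inequality remains true when $\lambda$ is replaced by $\lambda+\epsilon$ for small $\epsilon$. Theorem~\ref{thm:lower} then applies with $\ell=\lceil M^{\lambda+\epsilon}\rceil$.
\end{proof}

The limit in part (ii) does not come from a shortage of information.

\begin{corollary}[Unrestricted computation]\label{cor:exponential}
Fix $K$, $\gamma$, and $\alpha<1/2$, and let $M\to\infty$ with $T/(M\log M)\to\infty$. If all tasks have clarity at least $\gamma$, some causal rule has expected error fraction at most
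\[
\exp\left\{1-\frac{(1-2\alpha)^2K\gamma^2}{eC}\right\}+o(1)
\]
against every adversary with budget $\alpha M$, where $C$ is the constant of Theorem~\ref{thm:upper}.
\end{corollary}

\begin{proof}
Take $m=\lfloor(1-2\alpha)^2K\gamma^2/(eC)\rfloor$. The claim is trivial if $m=0$. Otherwise use $\ell=\lfloor M/(2K)\rfloor$. Theorem~\ref{thm:upper} bounds the expected number of errors by $e^{-m}\{T+(4K)^mM\log M\}$.
\end{proof}

\begin{table}[htbp]
\centering
\small
\begin{tabularx}{\textwidth}{@{}lllX@{}}
\toprule
Ledger length & Time per task & Error rate & What is proved\\
\midrule
$T\leq M/(100K^2)$ & Unrestricted & Constant & Lower bound for all rules\\
$T=M^\tau$ & Polynomial & $(K\gamma^2)^{-\lfloor\tau\rfloor}$ & Rule and low-degree lower bound\\
$T=M^\tau$ & $M^{O(M^\lambda)}$ & $(K\gamma^2)^{-\lfloor(\tau-\lambda)/(1-\lambda)\rfloor}$ & Rule and low-degree lower bound\\
$T\gg M\log M$ & Unrestricted & $e^{-\Omega(K\gamma^2)}$ & Rule\\
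\bottomrule
\end{tabularx}
\caption{Orders of the error rate for fixed $\alpha\in(0,1/2)$, large fixed $K$, $K^{-1/2}\leq\gamma\leq\alpha/8$, and $M\to\infty$, away from transition points. The first row is Theorem~\ref{thm:lower} with $m=0$ and $\ell=T$.}
\label{tab:regimes}
\end{table}

Table~\ref{tab:regimes} collects the regimes. All of them lie below the frontier~\eqref{eq:frontier}, where majority rule fails.

\section{Discussion}\label{sec:discussion}

When identities persist, the corrupt share no longer determines which tasks can be decided. Any minority can be overcome at any positive clarity by a large enough panel and a long enough ledger. The rate at which reliability improves with panel size, however, depends on how the ledger is processed. A security analysis should therefore state the length of the usable history and the method of analysis alongside $K$, $\alpha$, and $\gamma$.

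The attack also limits familiar reputation schemes. Consider any statistic of a panel's votes and of one seat, such as agreement with the majority. It has the same distribution for a corrupt seat as for an honest one, even when $m=0$ and a constant fraction of decisions is changed. Statistics of pairs or triples are equally uninformative under an attack of rate $1/(K\gamma^2)$.

Several restrictions matter. The upper bound assumes a common honest acceptance probability, uniform panels drawn after the task is fixed, and a lifetime corruption budget. It does not cover evaluators who can discard their identities, and its constants are not tuned for deployment. The lower bound is unconditional only for the scores of Definition~\ref{def:degree}. It is evidence about general algorithms in the usual low-degree sense, and we have not shown that our semidefinite rule is itself a low-degree score. Finally, the attack needs to see the honest votes, and its analysis uses fresh random panels. Sealed ballots and standing committees may therefore allow a better trade-off.

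\clearpage
\appendix
\begin{center}\Large\bfseries Appendices: Proofs and Technical Results\end{center}

\section{Notation Summary}

\begin{center}
\small
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$M,K,T$ & Census size, panel size, and number of tasks\\
$m,\ell$ & Order of a rule or attack; level of a rule or degree of a score\\
$Y_t,x_t$ & Latent votes and reported votes\\
$\theta_t=2\mu_t-1$ & Mean honest vote\\
$n=M-\lfloor\alpha M\rfloor$, $\beta=n/M$ & Size and share of a candidate honest set\\
$hw$, $\overline v$ & Coordinatewise product; average $M^{-1}\sum_iv_i$\\
$\pE_t$, $\|\cdot\|_t$ & Pseudo-expectation used on task $t$ and its seminorm\\
$Z_t(h,w)$ & Contrast of the set $h$ when tested by $w$\\
$\Lambda_u$ & Law of the honest vote counts when statuses are independent of $u$ positive votes\\
\bottomrule
\end{tabular}
\end{center}

\section{Construction and Analysis of the Rule}\label{app:upper}

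\subsection{Relaxed Distributions over Honest Sets}

A \emph{candidate} is a vector in $\{0,1\}^M$ with exactly $n$ ones. For polynomials in $w=(w_1,\ldots,w_M)$, write $f\equiv g$ if $f-g$ lies in the ideal generated by the constraints $w_i^2-w_i$ and $\sum_iw_i-n$. Let $\Sigma_d$ consist of the polynomials that are a sum of squares plus a polynomial combination of these constraints, with every term of degree at most $d$. Then $\Sigma_d\Sigma_{d'}\subseteq\Sigma_{d+d'}$. An affine function that is non-negative on the cube $\{0,1\}^M$ belongs to $\Sigma_2$, since it is a non-negative combination of $1$, the $w_i$, and the $1-w_i$.

\begin{definition}[Pseudo-Expectation]
A pseudo-expectation is a linear functional $\pE$ on polynomials of degree at most $8\ell$ that is non-negative on $\Sigma_{8\ell}$ and satisfies $\pE1=1$.
\end{definition}

Pseudo-expectations form a compact convex set described by a semidefinite program of size $M^{O(\ell)}$. Evaluation at a candidate is one of them. Every congruence used below is witnessed in degree at most $8\ell$ in each set of variables, so $\pE$ respects it.

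\begin{lemma}[Basic Inequalities]\label{lem:basic}
For every pseudo-expectation:
\begin{enumerate}[label=(\alph*),nosep]
\item $\|f\|=(\pE f^{2m})^{1/(2m)}$ is a seminorm on affine functions;
\item if $f_1,\ldots,f_m$ are affine and $|f_j|\leq c_j$ on the cube, then $\pE\prod_jf_j^2\leq\prod_jc_j^2$;
\item $\pE(f+g)^{2m}\leq2^{2m-1}(\pE f^{2m}+\pE g^{2m})$ when $f$ and $g$ have degree at most two.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $f\mapsto\pE f^{2m}$ is non-negative, even, and homogeneous. It is convex because its second derivative in direction $g$ is $2m(2m-1)\pE(f^{m-1}g)^2\geq0$. This proves (a). For (b), scale to $c_j=1$ and write
\[
1-\prod_jf_j^2=\sum_j(1-f_j)(1+f_j)\prod_{i<j}f_i^2\in\Sigma_{2m+2}.
\]
For (c), the binary form $2^{2m-1}(a^{2m}+b^{2m})-(a+b)^{2m}$ is non-negative and hence a sum of squares.
\end{proof}

\subsection{Mutual Tests}

Fix a report vector $x$ supported on a panel $P$, and put $S(w)=\langle w,x\rangle$. The contrast of $h$ when tested by $w$ is
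\begin{equation}\label{eq:contrast}
Z(h,w)=\frac1M\sum_{i,j}h_ih_j(w_i-w_j)x_i
\equiv\beta\langle hw,x\rangle-\overline{hw}\,\langle h,x\rangle.
\end{equation}
Here the variables $h$ obey the same constraints as $w$. Define
\[
\kappa=\beta^2MK,\qquad
q(h,w)=\frac{Z(h,w)^2}{\kappa},\qquad
\varphi(h,w)=\binom\ell m\,q(h,w)^m\bigl(1-q(h,w)\bigr)^{\ell-m}.
\]
The next two lemmas show that $\varphi$ is comparable to a multiple of $Z^{2m}$ and is represented by a matrix of norm at most one in either argument. The factor $\binom\ell m$ is the gain from additional computation.

\begin{lemma}[Comparison]\label{lem:comparison}
Let $h$ be a candidate. With the arguments $(h,w)$ in either order, and with $\pE$ acting on $w$,
\[
\frac12\binom\ell m\pE q^m\leq\pE\varphi\leq\binom\ell m\pE q^m.
\]
\end{lemma}

\begin{proof}
The function $Z(h,w)$ is affine in $w$ and bounded by $\beta K$ on the cube. In the other order,
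\[
\beta K\pm Z(w,h)\equiv\frac1M\sum_{i\in P}\sum_jw_j\bigl[1\pm w_i(h_i-h_j)x_i\bigr]\in\Sigma_4.
\]
In both cases, therefore, $K/M-q=(\beta K-Z)(\beta K+Z)/\kappa\in\Sigma_8$. Put $r=\ell-m$. There is nothing to prove if $r=0$. Since $\ell K/M\leq1/2$, both $1-q$ and $1/2-rq$ lie in $\Sigma_8$. It follows that
\[
1-(1-q)^r=q\sum_{i=0}^{r-1}(1-q)^i
\quad\text{and}\quad
(1-q)^r-\frac12=\Bigl(\frac12-rq\Bigr)+q\sum_{i=0}^{r-1}\bigl[1-(1-q)^i\bigr]
\]
lie in $\Sigma_{8r}$. Multiply by $q^m\in\Sigma_{4m}$ and apply $\pE$.
\end{proof}

Let $\psi(h)=(h\otimes h)/n$ and $\Psi(h)=\psi(h)^{\otimes\ell}$. The Euclidean norm satisfies $|\psi(h)|^2\equiv1$. Hence
\[
\rho(\pE)=\pE\bigl[\Psi(w)\Psi(w)^\top\bigr]
\]
is positive semidefinite with trace one, and has dimension $M^{2\ell}$.

\begin{lemma}[Bounded Test Matrices]\label{lem:matrices}
From $x$ and $\pE$ one can compute, in time $M^{O(\ell)}$, symmetric matrices $0\preceq A,B\preceq I$ such that, as polynomials in $h$,
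\[
\Psi(h)^\top A\Psi(h)\equiv\pE_w\varphi(h,w),
\qquad
\Psi(h)^\top B\Psi(h)\equiv\pE_w\varphi(w,h).
\]
Moreover, $\tr(\rho(\pE)A)=\tr(\rho(\pE)B)$.
\end{lemma}

\begin{proof}
Define two vectors indexed by $(i,j)\in[M]^2$:
\[
\Gamma^A_{ij}=\beta(w_i-w_j)x_i,
\qquad
\Gamma^B_{ij}=w_i\bigl(\beta x_i-S(w)/M\bigr).
\]
By~\eqref{eq:contrast}, $\langle\psi(h),\Gamma^A\rangle=Z(h,w)$ and $\langle\psi(h),\Gamma^B\rangle\equiv Z(w,h)$. Expanding the squared norms gives
\[
\kappa-|\Gamma^A|^2\equiv\beta^2\sum_{i\in P}\sum_j(1-w_i-w_j)^2,
\qquad
\kappa-|\Gamma^B|^2\equiv\beta^2M\sum_{i\in P}(1-w_i)^2+\beta S(w)^2.
\]
For either vector $\Gamma$, put $E_1=\Gamma\Gamma^\top/\kappa$ and $E_0=I-E_1$. With $e_a$ the standard basis vectors, Lagrange's identity gives
\[
\kappa E_0=(\kappa-|\Gamma|^2)I+\sum_{a<b}(\Gamma_ae_b-\Gamma_be_a)(\Gamma_ae_b-\Gamma_be_a)^\top.
\]
Thus $E_0$ and $E_1$ are congruent to sums of matrices $gg^\top$ in which $g$ has entries of degree at most two. For $s\in\{0,1\}^\ell$, the product $E_s=E_{s_1}\otimes\cdots\otimes E_{s_\ell}$ has the same form with entries of degree at most $2\ell$. Hence $\pE E_s\succeq0$. Since $\sum_sE_s=I$, the matrix
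\[
\sum_{s:\,s_1+\cdots+s_\ell=m}\pE E_s
\]
lies between $0$ and $I$. Call it $A$ when $\Gamma=\Gamma^A$ and $B$ when $\Gamma=\Gamma^B$.

The two representations follow from $\psi^\top E_1\psi\equiv q$ and $\psi^\top E_0\psi\equiv1-q$. The two traces are $\pE_h\pE_w\varphi(h,w)$ and $\pE_h\pE_w\varphi(w,h)$. They are equal because the same functional acts on both sets of variables.
\end{proof}

\subsection{The Rule and Its Pathwise Guarantee}

Write $\mathsf H(\rho)=-\tr(\rho\log\rho)$ and $\KL(\rho\|\sigma)=\tr\rho(\log\rho-\log\sigma)$. A subscript $t$ on $S$, $Z$, or $\varphi$ refers to the report $x_t$.

\begin{definition}[Rule of Order $m$ and Level $\ell$]\label{def:rule}
Before task $t$, choose a pseudo-expectation $\pE_t$ whose matrix $\rho_t=\rho(\pE_t)$ maximizes
\[
F_{t-1}(\rho)=\mathsf H(\rho)+\sum_{s<t}\tr(\rho G_s).
\]
After receiving $x_t$, accept if and only if
\[
\pE_t\langle w,x_t\rangle^{2m-1}\geq0.
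\]
Then form $A_t$ and $B_t$ from $(x_t,\pE_t)$ by Lemma~\ref{lem:matrices}, and set $G_t=B_t/10-A_t/4$.
\end{definition}

For $m=1$, the decision is a weighted majority with weights $\pE_tw_i$. The following bound involves no probabilistic assumption.

\begin{proposition}[Reciprocity]\label{prop:pathwise}
For every sequence of reports, every $T$, and every candidate $h$,
\[
\sum_{t\leq T}\pE_tZ_t(w,h)^{2m}
\leq5\sum_{t\leq T}\pE_tZ_t(h,w)^{2m}
+40\,\ell\left(\frac{mMK}{\ell}\right)^m\log M.
\]
\end{proposition}

\begin{proof}
Let $\Phi_t$ be the maximum of $F_t$ over feasible matrices. The one-sided derivative of $F_{t-1}$ at $\rho_t$ toward a feasible $\rho$ is
$F_{t-1}(\rho)-\Phi_{t-1}+\KL(\rho\|\rho_t)$.
By optimality it is non-positive, and in particular the relative entropy is finite. Therefore
\begin{equation}\label{eq:potential}
F_t(\rho)\leq\Phi_{t-1}+\tr(\rho G_t)-\KL(\rho\|\rho_t)
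\leq\Phi_{t-1}+\log\tr(\rho_te^{G_t}).
\end{equation}
For the second inequality, replace $\rho$ and $\rho_t$ by their diagonals in an eigenbasis of $G_t$. This cannot increase the relative entropy~\cite{lindblad}, and the resulting scalar inequality is Jensen's.

The spectrum of $G_t$ lies in $[-1,1]$, so $e^{G_t}\preceq I+G_t+G_t^2$. Also,
\[
G_t^2\preceq\frac{B_t^2}{50}+\frac{A_t^2}{8}\preceq\frac{B_t}{50}+\frac{A_t}{8}.
\]
The equality of traces in Lemma~\ref{lem:matrices} now gives
\[
\tr(\rho_te^{G_t})\leq1+\Bigl(\frac1{10}+\frac1{50}-\frac14+\frac18\Bigr)\tr(\rho_tA_t)\leq1.
\]
Hence $\Phi_T\leq\Phi_0\leq2\ell\log M$. The feasible matrix $\Psi(h)\Psi(h)^\top$ has entropy zero, and evaluating $F_T$ there yields
\[
\sum_t\pE_t\varphi_t(w,h)\leq\frac52\sum_t\pE_t\varphi_t(h,w)+20\ell\log M.
\]
Apply Lemma~\ref{lem:comparison} to both sides, and use $\kappa\leq MK$ and $\binom\ell m\geq(\ell/m)^m$.
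\end{proof}

\begin{remark}[Computation]
Each step maximizes a concave function over a semidefinite feasible set of size $M^{O(\ell)}$. A feasible solution within $t^{-4}$ of the optimum suffices. By the derivative inequality above, its relative entropy from $\rho_t$ is at most $t^{-4}$. Pinsker's inequality then puts it within $\sqrt2\,t^{-2}$ of $\rho_t$ in trace norm. Using it adds $O(t^{-2})$ to~\eqref{eq:potential}, which changes only the absolute constant.
\end{remark}

\subsection{Honest Fluctuations}

Let $\|\cdot\|_t$ be the seminorm of $\pE_t$. Call a vector $a=(a_1,\ldots,a_M)$ \emph{admissible} if each $a_i$ is an affine function of $w$ bounded by one in absolute value on the cube. Define
\[
U_t(a)=\sum_{i\in P_t}Y_{ti}a_i-K\theta_t\overline a.
\]
This quantity involves only latent votes. The maximum in the next lemma is what permits adaptive corruption.

\begin{lemma}[Uniform Moment Bound]\label{lem:fluctuation}
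Fix an admissible vector $a^h$ for each candidate $h$. Then
\[
\E\max_h\sum_{t\leq T}\|U_t(a^h)\|_t^{2m}
\leq R:=2(64mK)^mT+64K(2K)^{2m-2}M.
\]
\end{lemma}

\begin{proof}
Condition on the past and on the choice of task $t$, so that $\pE_t$ is fixed, and drop the index $t$.

First let $\xi_j$ be independent random affine functions with $|\xi_j|\leq c_j$ on the cube and $\sum_jc_j^2\leq K$. Put $W=\|\sum_j(\xi_j-\E\xi_j)\|$. For independent uniform signs $\varepsilon_j$, expansion of the power and Lemma~\ref{lem:basic}(b) give
\[
\E_\varepsilon\,\pE\Bigl(\sum_j\varepsilon_j\xi_j\Bigr)^{2m}
\leq(2m-1)!!\Bigl(\sum_jc_j^2\Bigr)^m\leq(mK)^m.
\]
By symmetrization, $\E W\leq2\sqrt{mK}$. Changing $\xi_j$ changes $W$ by at most $2c_j$, so the bounded-differences inequality~\cite{mcdiarmid} gives $\Prob(W\geq\E W+s)\leq e^{-s^2/(2K)}$. Integration yields $\E\exp\{(W-\E W)_+^2/(4K)\}\leq2$, and therefore
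\begin{equation}\label{eq:subgaussian}
\E e^{W^2/(8K)}\leq2e^m.
\end{equation}

Now split the fluctuation into a panel term and a census term:
\[
U(a)=\Bigl(\sum_{i\in P}Y_ia_i-K\overline{Ya}\Bigr)+\frac KM\sum_i(Y_i-\theta)a_i.
\]
Given $Y$, the first term is a centered sum of $K$ vectors sampled without replacement. The expectation of a convex function of such a sum is at most its value under sampling with replacement (Hoeffding~\cite[Theorem~4]{hoeffding}; see~\cite{gross} for the vector-valued form). The seminorm of the first term thus satisfies~\eqref{eq:subgaussian}. So does that of the second, with $\xi_G=(K/M)\sum_{i\in G}Y_ia_i$ and $c_G=K|G|/M$, by~\eqref{eq:groups}.

Let $N=\|U(a)\|$. Convexity gives $\E e^{N^2/(32K)}\leq2e^m$. Since $s^m\leq(m/e)^me^s$ for $s\geq0$,
\[
\E\bigl[N^{2m}e^{N^2/(64K)}\bigr]\leq2(64mK)^m.
\]
Also $N\leq2K$. With $L=64K(2K)^{2m-2}$, the variable $X=N^{2m}/L$ is therefore at most $N^2/(64K)$, and
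\[
\E e^X\leq1+\E[Xe^X]\leq\exp\{2(64mK)^m/L\}.
\]
Iterate this conditional bound over $t$ and sum over the at most $2^M$ candidates. Jensen's inequality then bounds the expected maximum by $LM\log2+2(64mK)^mT$.
\end{proof}

\subsection{From Tests to Decisions}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
At time $T$, choose a candidate $h$ consisting of evaluators that were never corrupted. Their reports equal their latent votes. By~\eqref{eq:contrast},
\begin{align}
Z_t(h,w)&=U_t\bigl(\beta hw-\overline{hw}\,h\bigr),\label{eq:honest-test}\\
\overline{hw}\,\bigl(S_t(w)-\beta K\theta_t\bigr)&\equiv\beta U_t(hw)-Z_t(w,h).\label{eq:transfer}
\end{align}
The first identity uses the fact that $\beta hw-\overline{hw}\,h$ has average zero. This vector and $hw$ are both admissible.

The honest majority enters through the congruence
\[
\overline{hw}-(2\beta-1)\equiv\overline{(1-h)(1-w)}\in\Sigma_2.
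\]
Since $2\beta-1\geq1-2\alpha>0$, binomial expansion gives $\overline{hw}^{\,2m}-(1-2\alpha)^{2m}\in\Sigma_{4m}$. Multiply by $(S_t-\beta K\theta_t)^{2m}$ and apply $\pE_t$. Equation~\eqref{eq:transfer} and Lemma~\ref{lem:basic}(c) then give
\begin{equation}\label{eq:tally}
(1-2\alpha)^{2m}\|S_t-\beta K\theta_t\|_t^{2m}
\leq2^{2m-1}\Bigl(\|U_t(hw)\|_t^{2m}+\pE_tZ_t(w,h)^{2m}\Bigr).
\end{equation}

The function $\theta\mapsto\|S_t-\beta K\theta\|_t^{2m}$ is a convex polynomial of degree $2m$, so it has a unique minimizer $\widehat\theta_t$. Its derivative at zero shows that the rule accepts exactly when $\widehat\theta_t\geq0$. An error therefore implies $|\widehat\theta_t-\theta_t|\geq2\gamma_t$. By the triangle inequality and minimality,
\[
\beta K|\widehat\theta_t-\theta_t|\leq2\|S_t-\beta K\theta_t\|_t.
\]
As $\beta\geq1/2$, an error forces $\|S_t-\beta K\theta_t\|_t\geq K\gamma_t/2$.

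Sum~\eqref{eq:tally} over $t$, and apply Proposition~\ref{prop:pathwise} and~\eqref{eq:honest-test}. Lemma~\ref{lem:fluctuation} bounds both remaining sums, even though $h$ is random. We obtain
\[
\left(\frac{(1-2\alpha)K}{2}\right)^{2m}\E\sum_t\gamma_t^{2m}\ind[\widehat D_t\neq D_t]
\leq2^{2m-1}\Bigl\{6R+40(mK)^m\,\ell(M/\ell)^m\log M\Bigr\}.
\]
Finally, $R\leq(256mK)^m(T+MK^{m-1})$, and $MK^{m-1}\leq\ell(M/\ell)^m$ because $K\leq M/\ell$. This proves the theorem.
\end{proof}

\section{Construction of the Blind Attack}\label{app:attack}

This appendix concerns one panel of $K$ ordered seats. Each seat is corrupt independently with probability $\alpha$, and the task is drawn from~\eqref{eq:workload}. Write $V\in\{\pm1\}^K$ for the reports and $D$ for the population decision.

\begin{lemma}[Blind Attack]\label{lem:attack}
Fix $m\geq0$ and $\alpha\in(0,1/2)$. There are $c_1>0$ and $K_0$ such that, for $K\geq K_0$ and $K^{-1/2}\leq\gamma\leq\alpha/8$, some attack has the following properties, where $\delta=c_1(K\gamma^2)^{-m}$ and $\Delta=\lfloor2\gamma K\rfloor$.
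\begin{enumerate}[label=(\alph*),nosep]
\item $V$ is independent of the statuses of any $2m+1$ seats.
\item $\E(f(V)-D)^2\geq2\delta/3$ for every real function $f$.
\item $\E[\sum_iV_i\mid D=1]=2\gamma K-2\Delta\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, positive constants $c$ and $C$ depend only on $(m,\alpha)$, and $K$ is large in terms of these parameters. Put $k=2m+1$, $z=\gamma\sqrt K\geq1$, and $p_j=1/2-\gamma+2j\gamma$ for $j\in\{-1,0,1\}$. All three probabilities lie in $[5/16,9/16]$.

\paragraph{Reduction to counts.}
Let $u$ be the number of positive reports. Let $\omega=(\omega_+,\omega_-)$ count the honest positive and honest negative votes. The corrupt seats can produce the total $u$ exactly when $\omega$ lies in
\[
\mathcal F_u=\{\omega:0\leq\omega_+\leq u,\ 0\leq\omega_-\leq K-u\}.
\]
If everyone votes honestly on a task of type $j$, the law of $(u,\omega)$ is $\pi_j(u)\Lambda_u(\omega)$, where
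\[
\pi_j=\Bin(K,p_j),\qquad
\Lambda_u=\Bin(u,1-\alpha)\otimes\Bin(K-u,1-\alpha).
\]
Suppose that $Q_j(u,\omega)$ is non-negative, vanishes unless $\omega\in\mathcal F_u$, and has the same $\omega$-marginal as this honest law. It then defines an attack. The adversary observes $(j,\omega)$, draws $u$ from $Q_j(\cdot\mid\omega)$, and places $u-\omega_+$ positive votes uniformly among its seats. The resulting law is invariant under permutations of the seats.

For signed measures in $\omega$, write $\nu\simeq\nu'$ if they give the same integral to every polynomial of degree at most $k$. Property (a) follows once
\begin{equation}\label{eq:slices}
\sum_jQ_j(u,\cdot)\simeq\text{a scalar multiple of }\Lambda_u
\qquad\text{for every }u.
\end{equation}
To see this, condition on $V$ and specify $r$ positive seats and $r'$ negative seats, with $r+r'\leq k$. In falling-factorial notation, the probability that all of them are honest is
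\[
\frac{\E[(\omega_+)_r(\omega_-)_{r'}\mid u]}{(u)_r(K-u)_{r'}}=(1-\alpha)^{r+r'}.
\]
These probabilities determine the joint law of any $k$ statuses. The same formula for factorial moments shows that $u\mapsto\int f\,d\Lambda_u$ is a polynomial of degree at most $k$ whenever $f$ is.

\paragraph{A moment-repair map.}
Let $u_0=\lfloor Kp_0\rfloor$ and $\mathcal I=\{u\in\mathbb Z:|u-u_0|\leq\sqrt K\}$. Let $o_j$ be the mean of $\Lambda_{u_0+j\Delta}$, and let $\mathcal W_j$ be the set of lattice points within sup-distance $\sqrt K$ of $o_j$. The local limit theorem for binomial laws gives
\begin{equation}\label{eq:local}
\pi_j(u+j\Delta)\geq\frac c{\sqrt K},
\qquad
\Lambda_{u+j\Delta}(\omega)\geq\frac cK
\qquad(u\in\mathcal I,\ \omega\in\mathcal W_j).
\end{equation}
For a signed measure $\nu$, let $|\nu|_j$ be the largest absolute value of its integrals of monomials of degree at most $k$ in $(\omega-o_j)/\sqrt K$. There is a signed measure $\Xi_j\nu$ on $\mathcal W_j$, depending linearly on these integrals and on nothing else, such that
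\begin{equation}\label{eq:repair}
\Xi_j\nu\simeq\nu,
\qquad
\max_\omega|\Xi_j\nu(\omega)|\leq C|\nu|_j/K.
\end{equation}
Indeed, look for a polynomial density of degree at most $k$ with respect to the uniform law on $\mathcal W_j$. The Gram matrix of the monomials converges, uniformly in $o_j$, to their Gram matrix under the uniform law on $[-1,1]^2$. The limit is invertible, so the coefficients of the density are $O(|\nu|_j)$. The same argument in one dimension represents prescribed moments of $(u-u_0)/\sqrt K$ by a signed measure on $\mathcal I$, with $\sqrt K$ in place of $K$ in~\eqref{eq:repair}.

\paragraph{Disguising the outer task types.}
Let $j=\pm1$ and $u\in\mathcal I$. We have $\Delta\leq\alpha K/4$ and $\min(u,K-u)\geq3K/8$. Each coordinate of the mean of $\Lambda_{u+j\Delta}$ is therefore at least $\alpha K/8$ below its upper bound in $\mathcal F_u$. Hence $\mathcal W_j\subseteq\mathcal F_u$ and $\Lambda_{u+j\Delta}(\mathcal F_u^c)\leq2e^{-cK}$. Define
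\[
\Lambda_u^j=\Lambda_{u+j\Delta}\ind_{\mathcal F_u}
+\Xi_j\bigl(\Lambda_{u+j\Delta}\ind_{\mathcal F_u^c}\bigr).
\]
The second term is exponentially small. By~\eqref{eq:local}, $\Lambda_u^j$ is a probability measure on $\mathcal F_u$ with
\[
\Lambda_u^j\simeq\Lambda_{u+j\Delta},
\qquad
0\leq\Lambda_u^j\leq2\Lambda_{u+j\Delta}.
\]
To obtain $Q_j$, start from the honest law. For each $u\in\mathcal I$, move the measure $\delta\Lambda_u^j/|\mathcal I|$ from the total $u+j\Delta$ to the total $u$. This preserves feasibility and the $\omega$-marginal. By~\eqref{eq:local}, it preserves non-negativity when $c_1$ is small.

The removals are consistent with~\eqref{eq:slices}. At each $u\in\mathcal I$, the two additions together have the moments of $\delta\nu_u$, where
\[
\nu_u=\frac{\Lambda_{u+\Delta}+\Lambda_{u-\Delta}}{|\mathcal I|}.
\]
Under $\Lambda_{u\pm\Delta}$, the vector $(\omega-o_0)/\sqrt K$ equals $\pm\zeta$ plus a vector whose moments up to order $k$ are bounded, where
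\[
\zeta=(1-\alpha)(\Delta,-\Delta)/\sqrt K=O(z).
\]
Expand a monomial $f$ of degree at most $2m+1$ around $\pm\zeta$. Every term has expectation $O(z^{2m})$, except $f(\pm\zeta)$ when the degree is $2m+1$. Those two terms cancel. Thus
\begin{equation}\label{eq:defect}
|\nu_u|_0\leq Cz^{2m}/\sqrt K.
\end{equation}

\paragraph{Cancelling the evidence on the middle type.}
By the one-dimensional repair map, there are weights $b(u)$ on $\mathcal I$ such that
\[
\sum_{u\in\mathcal I}b(u)g(u)=\frac1{|\mathcal I|}\sum_{u\in\mathcal I}\bigl[g(u+\Delta)+g(u-\Delta)\bigr]
\]
for all polynomials $g$ of degree at most $k$. The top odd power cancels again, so $|b(u)|\leq Cz^{2m}/\sqrt K$. Taking $g(u)=\int f\,d\Lambda_u$ shows that
\begin{equation}\label{eq:balance}
\sum_{u\in\mathcal I}\bigl(b(u)\Lambda_u-\nu_u\bigr)\simeq0.
\end{equation}
Leave the honest law of type $0$ unchanged for $u\notin\mathcal I$, and set
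\[
Q_0(u,\cdot)=\pi_0(u)\Lambda_u+\delta\,\Xi_0\bigl(b(u)\Lambda_u-\nu_u\bigr)
\qquad(u\in\mathcal I).
\]
By~\eqref{eq:balance} and the linearity of $\Xi_0$, the corrections sum to the zero measure. The $\omega$-marginal is therefore preserved exactly.

Since $|\Lambda_u|_0\leq C$ on $\mathcal I$, the bounds~\eqref{eq:repair} and~\eqref{eq:defect} show that each correction has point masses at most $C\delta z^{2m}K^{-3/2}=Cc_1K^{-3/2}$. It is supported on $\mathcal W_0$, where $\pi_0(u)\Lambda_u\geq c^2K^{-3/2}$. For small $c_1$, the measure $Q_0$ is thus at least half the honest law and has the same support. At each $u\in\mathcal I$, the additions from all three types together have the moments of $\delta b(u)\Lambda_u$. This proves~\eqref{eq:slices}, and hence (a).

\paragraph{Effect on decisions.}
The decision is positive exactly for $j=1$. For each $u\in\mathcal I$, the event that the total is $u$ and $j=1$ has probability at least $\delta/(3|\mathcal I|)$. The same bound holds for $j=0$ when $c_1$ is small. Given $(j,u)$, the vector $V$ is uniform among vectors with $u$ positive entries. Since $(s-1)^2+(s+1)^2\geq2$ for all real $s$, summing over $\mathcal I$ gives (b). Finally, $Q_1$ lowers the count $u$ by $\Delta$ on mass $\delta$ and changes nothing else. This gives (c).
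\end{proof}

\section{From One Panel to the Ledger}\label{app:lower}

The adversary applies Lemma~\ref{lem:attack} to every task with fresh randomness. We regard each panel as a uniformly ordered list, write $V_s$ for the votes on task $s$, and take $c=c_1/12$.

\subsection{Exact Local Independence}

Fix the target task $t$. Call the schedule of panels \emph{good} if every non-empty set $J$ of at most $2\ell$ other tasks contains a task with at most $2m+1$ members who also sit on another panel in $J\cup\{t\}$.

\begin{lemma}[Good Schedules]\label{lem:schedule}
If $1\leq T\leq\ell(M/(100K^2\ell))^{m+1}$, the schedule is good with probability at least $1/2$.
\end{lemma}

\begin{proof}
The hypothesis implies $K\leq M/2$. Fix $J$ with $|J|=s$. Expose the seats one at a time, beginning with panel $t$, and call a seat a repeat if its evaluator has already appeared.

An evaluator on $r\geq2$ of these panels accounts for $r-1\geq r/2$ repeats. If $J$ violates the condition, there are therefore at least $(m+1)s$ repeats, all among the $Ks$ seats of $J$. Each seat is a repeat with conditional probability at most $K(s+1)/(M-K)\leq4Ks/M$. A union bound shows that the schedule fails to be good with probability at most
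\[
\sum_{s=1}^{2\ell}\binom Ts\binom{Ks}{(m+1)s}\left(\frac{4Ks}M\right)^{(m+1)s}
\leq\sum_{s=1}^{2\ell}\left[\frac{eT}{s}\left(\frac{4eK^2s}{M}\right)^{m+1}\right]^s.
\]
The bracket is non-decreasing in $s$. At $s=2\ell$ it is at most $(e/2)(8e/100)^{m+1}<1/3$, so the sum is below $1/2$.
\end{proof}

\begin{lemma}[Local Independence]\label{lem:independence}
Condition on a good schedule, and let $J$ be a set of at most $2\ell$ tasks other than $t$. The vectors $V_s$, $s\in J$, and the pair $(V_t,D_t)$ are mutually independent, and each has its single-panel law.
\end{lemma}

\begin{proof}
The statuses are independent of the schedule, which settles the case of empty $J$. Otherwise, choose $s\in J$ with at most $2m+1$ shared members. Condition on the statuses of all evaluators except the unshared members of panel $s$. Condition also on the types and votes of the other tasks in $J\cup\{t\}$. None of this involves the unshared members, so their statuses remain independent with their original law. By Lemma~\ref{lem:attack}(a), $V_s$ still has its single-panel law. Remove $s$ and use induction.
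\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Condition on a good schedule. The square $(f-D_t)^2$ is a sum of terms, each involving $(V_t,D_t)$ and the votes on at most $2\ell$ other tasks. By Lemma~\ref{lem:independence}, its expectation is unchanged if all the other vote vectors are replaced by independent single-panel samples that are independent of $(V_t,D_t)$.

Given those samples, $f$ is a function of $V_t$ alone. Lemma~\ref{lem:attack}(b) therefore bounds the conditional expectation below by $2\delta/3$. By Lemma~\ref{lem:schedule},
\[
\E(f-D_t)^2\geq\delta/3=4c(K\gamma^2)^{-m}.
\]
If $f\in[-1,1]$ is the conditional mean of a randomized decision, its error probability is $\E|f-D_t|/2\geq\E(f-D_t)^2/4$.
\end{proof}

\subsection{Recovery from Accurate Decisions}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
Give evaluator $i$ the score
\[
\widehat g_i=\frac{M}{TK}\sum_{t:\,i\in P_t}\ind[\widehat D_t=1]\,(x_{ti}-2\gamma),
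\]
and define $g_i$ in the same way with $D_t$ in place of $\widehat D_t$. Each wrong decision changes $K$ summands by at most two, so $\E M^{-1}\sum_i|\widehat g_i-g_i|\leq2\varepsilon$.

In a single panel, the variable $\ind[D=1](V_i-2\gamma)$ has mean zero given that seat $i$ is honest. By Lemma~\ref{lem:attack}(c) and the symmetry of the seats, its mean given that the seat is corrupt is $-\eta$, where
\[
\eta=\frac{2\Delta\delta}{3\alpha K}\geq\gamma\delta.
\]
Given the statuses, the tasks are i.i.d.\ and $g_i$ has variance $O(M/T)$. The corrupt fraction of the census converges to $\alpha$, and $K$ is fixed. Hence $g_i$ converges in $L^1$ to $0$ for an honest evaluator and to $-\eta$ for a corrupt one.

Label $i$ corrupt when $\widehat g_i<-\eta/2$. By Markov's inequality, the expected fraction of wrong labels is at most
\[
\frac{4\varepsilon}{\eta}+o(1)\leq\frac{\varepsilon(K\gamma^2)^m}{c\gamma}+o(1).\qedhere
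\]
\end{proof}

\end{document}
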